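\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,mathtools}
\usepackage[inline]{enumitem}

\newcommand{\HDQL}{\mathsf{HDQL}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Kil}{\mathcal{K}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\Tri}{\mathcal{T}}
\newcommand{\Gen}{\mathcal{G}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bact}{\mathfrak{b}}
\newcommand{\sact}{\mathfrak{s}}
\newcommand{\vact}{\mathfrak{v}}
\newcommand{\at}[1]{@_{#1}\,}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\incl}{\sqsubseteq}
\newcommand{\fmodels}{\models_{\mathrm{fin}}}
\newcommand{\lab}[1]{\lceil #1\rceil}
\newcommand{\pcase}[1]{\par\smallskip\noindent[\;\textit{#1}\;]\ }

\begin{document}

\title[Hoare clauses with unknown gates]{Hoare clauses with unknown gates in hybrid-dynamic quantum logic: decidable in finite dimension, not axiomatizable in general}
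\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study logic programs in hybrid-dynamic quantum logic whose gates and named states are uninterpreted, so that a consequence must hold for every implementation.
The programs consist of \emph{Hoare clauses}. These are built from variable-free, measurement-free Hoare triples with loops, whose assertions are joins of closed propositions and whose initial states may be superpositions.
Over finite-dimensional Hilbert spaces, with no bound on the dimension, we prove that entailment is decidable in exponential space, even with polynomial constraints on inner products.
For linear terms we give a complete Birkhoff calculus with finitary rules.
Over all Hilbert spaces, in contrast, the atomic consequences of one fixed finite set of basic sentences are $\Pi^0_2$-complete, so no effective calculus is sound and complete.
This reverses the pattern of Trakhtenbrot's theorem.
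Finally, finite-dimensional entailment is no longer recursively enumerable if one adds quantum negation, conjunctive premises of quantum implications, measurements in actions and terms, or store.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines when reasoning about unitary quantum programs with loops and superposed inputs can be automated without knowing the gates or the number of qubits.
We work in the hybrid-dynamic quantum logic ($\HDQL$) of G\u{a}in\u{a}~\cite{G24}.
It descends from the dynamic quantum logic of Baltag and Smets~\cite{BS06}, but its states are vectors, and terms can name their linear combinations.
G\u{a}in\u{a} proposes its Horn fragment as the core of an executable specification language, and raises the problem of Birkhoff completeness.
His results, and the calculus of the sequel~\cite{G24b}, start from one concrete space with concrete gates.

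A specification, however, often describes a component that has not been built yet.
Its gates are then symbols, as the atomic programs are in propositional Hoare logic~\cite{KT01}.
Two difficulties arise.
\begin{enumerate}
\item Superposition interacts with unitarity.
If the gates $u$ and $v$ preserve a closed proposition $r$, and $r$ holds at $2c-u(c)-v(c)$, then $r$ holds at $u(c)-v(c)$.
This does not follow from linearity.
\item Loops interact with dimension.
If $r$ holds at $u^n(c)$ for all $n\geq1$, then it holds at $c$ in every finite dimension, but not for the shift on $\ell^2(\ZZ)$.
\end{enumerate}
We show that for \emph{Hoare clauses} these two phenomena account for all the reasoning that is special to finite-dimensional Hilbert spaces.
Hoare clauses are built from sentences $\at{k}[\bact]\sigma$ and $\rho\leadsto[\bact]\sigma$.
Here $k$ is a ground term without measurements, $\bact$ is a regular expression over gates, and $\rho,\sigma$ are joins of translates of closed propositions.
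They cover all closed basic sentences of~\cite{G24} asserted at such a term $k$.
Our results are the following.
\begin{enumerate}
\item Entailment between Hoare clauses over finite-dimensional spaces is decidable in exponential space, also in the presence of ground constraints on inner products.
Countermodels can be chosen so that all propositions commute (Theorem~\ref{th:dec}).
\item For linear terms, this entailment has a complete finitary calculus.
Besides the expected rules it has one rule of \emph{conservation} and one of \emph{recurrence} (Theorem~\ref{th:complete}).
\item Over all Hilbert spaces, one finite set of basic sentences with one closed proposition has a $\Pi^0_2$-complete set of atomic consequences (Theorem~\ref{th:pi2}).
\item Adding quantum negation, conjunctive premises of $\leadsto$, measurements in actions and terms, or store makes finite-dimensional entailment not recursively enumerable (Theorem~\ref{th:limits}).
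\end{enumerate}
In first-order logic validity is axiomatizable and finite validity is not~\cite{Tra50}.
Here the opposite happens, for a simple reason.
Modulo an invariant subspace, a gate remains unitary in finite dimension, whereas in infinite dimension it can be any contraction.

Dynamic quantum logics without iteration can be decided in a given finite dimension by Tarski's method~\cite{PLQP}.
Reachability for given matrices is studied in~\cite{LY14}, and a quantum modal logic with relational semantics is decided in~\cite{Tok26}.
Without a bound on the dimension, consequence between lattice equations is undecidable both for finite-dimensional spaces~\cite{Lip74} and for all Hilbert spaces~\cite{Fri21}.

Three of our tools have antecedents.
Recurrence corresponds to cycle reversal for finite databases~\cite{CKV90}, and to the computation of profinite closures of rational subsets of a free group~\cite{PR91,RZ93}.
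Conservation is a step of facial reduction~\cite{BW81}, related to the certificates of noncommutative real algebraic geometry~\cite{HMP04,CHMN13}.
Our model construction adapts the counting of types used to extend partial isomorphisms of finite structures~\cite{Hru92,Her95}.
The new step is to apply this counting to Hermitian forms, after damping the distance to each subspace exponentially in its dimension.

\section{Hilbert spaces}

Inner products are linear in the second argument.
For closed subspaces, $\mathcal X\oplus\mathcal Y$ is the closed span.
The quotient $\Hil/\mathcal X$ is a Hilbert space whose norm is the distance to $\mathcal X$.
A \emph{contraction} is a linear map of norm at most $1$.
For a Hermitian form $Q$ we write $Q(x)$ for $Q(x,x)$.
The \emph{Gram form} of a linear map $\iota$ into a Hilbert space is $(x,x')\mapsto\ip{\iota x}{\iota x'}$.
We use the following standard facts.

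\begin{lemma}\label{lem:hil}
Let $T$ be a contraction on a Hilbert space $\Kil$.
\begin{enumerate}
\item If $\|Tx\|=\|x\|$ then $T^*Tx=x$. If $\ip{x}{Tx}=\|x\|^2$ then $Tx=x$.
\item If $\mathcal X$ is a closed subspace with $T\mathcal X\subseteq\mathcal X$, then $T$ induces a contraction on $\Kil/\mathcal X$.
\item \textup{(Sch\"affer's form of the Sz.-Nagy dilation~\cite{Sch55})} The formulas
\[
(\tilde T\xi)_0=T\xi_0+(1-TT^*)^{1/2}\xi_{-1},\qquad
(\tilde T\xi)_1=(1-T^*T)^{1/2}\xi_0-T^*\xi_{-1},
\]
and $(\tilde T\xi)_{n}=\xi_{n-1}$ for $n\neq0,1$, define a unitary $\tilde T$ on $\ell^2(\ZZ,\Kil)$.
\end{enumerate}
\end{lemma}

\section{Hoare clauses}

\subsection{Signatures and models}

A signature has a finite set $U$ of gate symbols, and finitely many vector constants, scalar constants and closed propositional symbols.
Ground terms are formed with the vector space operations, the inner product, the gates $u$ and their inverses $u^\dagger$.
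On scalars we have sum, product, conjugation and numerals.
In algorithmic statements the numerals are Gaussian rationals.

A \emph{model} is a Hilbert space $\Hil$ with a unitary for each gate, a value for each constant, and a closed subspace for each propositional symbol.
These are the quantum models of~\cite{G24} for a signature with no measurements and an empty first-order theory.

Let $F$ be the free group on $U$.
A vector term is \emph{linear} if all its scalars are numerals.
We identify linear terms with elements of the free $\CC[F]$-module $M$ on the vector constants.

\subsection{Sentences}

A unitary action $\bact$ is a regular expression over $U$, and we identify it with its language $L\subseteq U^*$.
Executing a word $w=u_1\dots u_n$ applies $\widehat w=u_n\cdots u_1\in F$.
\emph{Spans} are given by the grammar
\[
\rho\Coloneqq\bot\mid\top\mid r\mid u\rho\mid u^\dagger\rho\mid\rho\oplus\rho\mid\CC k\mid[L]\rho,
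\]
where $k$ is a vector term and $L$ is a regular language.
They denote, in order, $\{0\}$, $\Hil$, the value of $r$, the images under $u$ and $u^\dagger$, the closed span, the multiples of $k$, and $\bigcap_{w\in L}\widehat w^{-1}\rho$.
A span is \emph{plain} if it uses neither of the last two constructs.
We identify $[\{\varepsilon\}]\rho$ with $\rho$.
An expression $\rho\incl\sigma$ holds in a model if the first subspace is contained in the second.

\begin{definition}
A \emph{triple} is an expression $\rho\incl[L]\sigma$ in which $\sigma$ is plain, and $\rho$ is either plain or of the form $\CC k$.
In the latter case it is a \emph{fact}.
A \emph{Hoare clause} is an implication $t_1\wedge\dots\wedge t_n\Rightarrow t$, where $n\geq0$, the $t_i$ are facts and $t$ is a triple.
A \emph{constraint} is a Boolean combination of triples, ground equations, and ground inequalities between real scalars.
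\end{definition}

In the notation of~\cite{G24}, a fact is $\at{k}[\bact]\sigma$, and the other triples are the globally satisfied Sasaki hooks $\rho\leadsto[\bact]\sigma$.
The span $u^\dagger\rho$ is the sentence $[u]\rho$.
A vector equation $k=k'$ is the fact $\CC(k-k')\incl\bot$.
Constraints can also prescribe an orthonormal family and the matrices of some gates on it, so known and unknown gates may be mixed.
We write $\Gamma\models t$ for entailment over all models, and $\Gamma\fmodels t$ for entailment over finite-dimensional models.

\subsection{Proof rules}

In the calculus all terms are linear.
We identify $uu^\dagger\rho$ and $u^\dagger u\rho$ with $\rho$, and $u(\CC k)$ with $\CC(uk)$, so that $F$ acts on spans.
We write $\Gamma\vdash\rho\incl\sigma$ for derivability by the following rules.
\begin{description}
\item[Order.] The relation $\incl$ is reflexive and transitive, $\bot\incl\rho\incl\top$, and $\rho_1\oplus\rho_2\incl\sigma$ is interderivable with the pair $\rho_1\incl\sigma$, $\rho_2\incl\sigma$.
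\item[Gate.] From $\rho\incl\sigma$ infer $g\rho\incl g\sigma$, for $g\in F$.
\item[Superposition.] $\CC0\incl\bot$ and $\CC(\alpha k+\beta k')\incl\CC k\oplus\CC k'$.
\item[Clause.] From the premises of a clause in $\Gamma$ infer its conclusion.
\item[Unfolding.] $\widehat w[L]\sigma\incl[L']\sigma$ whenever $wL'\subseteq L$.
\item[Induction.] Take a nondeterministic finite automaton for $L$, and a span $\tau_s$ for each state $s$.
Infer $\rho\incl[L]\sigma$ from $\rho\incl\tau_s$ for all initial $s$, $u\tau_s\incl\tau_{s'}$ for all transitions $s\xrightarrow{u}s'$, and $\tau_s\incl\sigma$ for all final $s$.
\item[Recurrence.] From $g\rho\incl\rho$ infer $\rho\incl g\rho$, for $g\in F$.
\item[Conservation.] Take a scalar matrix $(K_{ij})_{0\leq i\leq n,\,1\leq j\leq n}$ of operator norm at most $1$, and $g_1,\dots,g_n\in F$.
Infer $\CC k_0\incl\rho$ from
\[
g_j\rho\incl\rho\quad(1\leq j\leq n)
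\qquad\text{and}\qquad
\CC\Big(k_i-\sum_{j=1}^nK_{ij}\,g_jk_j\Big)\incl\rho\quad(0\leq i\leq n).
\]
\end{description}
Conservation says that a passive circuit which restores its inputs $k_1,\dots,k_n$ has no further output $k_0$.

\begin{lemma}[Soundness]\label{lem:sound}
All rules are sound in finite-dimensional models. All except Recurrence are sound in every model.
\end{lemma}
\begin{proof}
Only the last two rules need an argument.
\pcase{Recurrence} The subspaces $g\rho$ and $\rho$ have the same finite dimension.
\pcase{Conservation} By Lemma~\ref{lem:hil}(2), the norms in $\Hil/\rho$ satisfy
$\sum_{i=0}^n\|k_i\|^2\leq\sum_{j=1}^n\|g_jk_j\|^2\leq\sum_{j=1}^n\|k_j\|^2$.
Hence $k_0$ vanishes in the quotient.
\end{proof}

\subsection{Examples}

\paragraph{Interference}
Assume $ur\incl r$, $vr\incl r$ and $\CC(2c-uc-vc)\incl r$.
Apply Conservation with $k_0=(uc-vc)/\sqrt2$, $k_1=k_2=c$, $g_1=u$, $g_2=v$, and the isometry with rows $(\frac1{\sqrt2},-\frac1{\sqrt2})$, $(\frac12,\frac12)$, $(\frac12,\frac12)$.
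We obtain $\CC(uc-vc)\incl r$.
The rule cannot be omitted.
The other rules are sound for invertible matrices, and the conclusion fails on $\CC$ for $c=1$, $u=\frac32$, $v=\frac12$ and $r=\{0\}$.

\paragraph{Reversing a loop}
Assume $\CC(uc)\incl\rho$, where $\rho=[u^*]r$.
Unfolding gives $u\rho\incl\rho$ and $\rho\incl r$.
Recurrence and Gate give $u^\dagger\rho\incl\rho$.
Therefore $\CC c\incl u^\dagger\rho\incl r$.
The shift on $\ell^2(\ZZ)$ shows that Recurrence cannot be omitted.

\section{Finite dimension}

Both positive results come from one construction, which turns a finite amount of data into a finite-dimensional model.
We extract the data from a model to prove decidability, and from the calculus to prove completeness.

\subsection{Local systems}

\begin{definition}
A \emph{local system} consists of:
\begin{itemize}
\item a finite join-semilattice $\Lat$ with $\bot$ and $\top$, a subsemilattice $\Lat_0$ containing both, and for each $u\in U$ a map $u:\Lat_0\to\Lat$ preserving $\bot$, $\top$ and joins;
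\item finite-dimensional vector spaces $X_0\subseteq X$, and for each $u\in U$ a linear map $u:X_0\to X$;
\item a real function $h$ on $\Lat$, and for each $B\in\Lat$ a positive semidefinite form $Q_B$ on $X$, with kernel $N_B$.
\end{itemize}
These must satisfy:
\begin{enumerate}[label=(S\arabic*)]
\item $B<B'$ implies $h(B)<h(B')$, and $h(uC)=h(C)$ for $C\in\Lat_0$;
\item $B\leq B'$ implies $N_B\subseteq N_{B'}$, and $N_\top=X$;
\item $Q_{uC}(ux)=Q_C(x)$ for $C\in\Lat_0$ and $x\in X_0$.
\end{enumerate}
\end{definition}

One should read $h(B)$ as the dimension of $B$, and $Q_B(x)$ as the squared distance from $x$ to $B$.
For $B\in\Lat$, let $B/u$ be the largest $C\in\Lat_0$ with $uC\leq B$.
Let $B/1$ be the largest $C\in\Lat_0$ with $C\leq B$.

\begin{definition}
A \emph{trace} along $w=u_1\dots u_n$ to $D\in\Lat$ is a sequence of \emph{positions} $(B_0,f_0),\dots,(B_n,f_n)$ in $\Lat\times X^*$ such that $B_n=D$, each $f_j$ vanishes on $N_{B_j}$, and for $1\leq j\leq n$,
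\[
B_{j-1}=B_j/u_j,\qquad f_{j-1}(x)=f_j(u_jx)\quad\text{for all }x\in X_0.
\]
It \emph{starts} at $(B_0,f_0)$, and it is \emph{proper} if $B_0\neq\top$.
\end{definition}

Since $\top/u=\top$, no position of a proper trace has $B_j=\top$.

\begin{theorem}[Realization]\label{th:real}
Take a local system and finitely many proper traces, with $\kappa$ positions in total.
Put $m=|\Lat|$ and $a=\dim X+\kappa$.
There are a Hilbert space $\Hil$ of dimension at most $am^m$, unitaries $u$ on $\Hil$, a linear map $\iota:X\to\Hil$, and subspaces $A_C$ $(C\in\Lat)$ with commuting projections, such that:
\begin{enumerate}
\item $C\mapsto A_C$ preserves $\bot$, $\top$ and joins, and $uA_C=A_{uC}$ for $C\in\Lat_0$;
\item $\iota$ has Gram form $Q_\bot$, $\iota^{-1}(A_C)=N_C$, and $u\iota x=\iota ux$ for $x\in X_0$;
\item if a given trace along $w$ to $D$ starts at $(B,f)$, then $\widehat w\iota x\notin A_D$ whenever $f(x)\neq0$, and $\widehat wA_C\not\subseteq A_D$ whenever $C\not\leq B$.
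\end{enumerate}
\end{theorem}

\begin{proof}
Replacing the values of $h$ by their ranks, we assume that $h$ maps into $\{0,\dots,m-1\}$ and that $h(\bot)=0$.

\pcase{Dimensions and forms}
By (S2) there is $\gamma\geq1$ with $Q_{B'}\leq\gamma Q_B$ whenever $B\leq B'$.
Put $\epsilon=1/(2\gamma m)$.
Define integers $n_B$ and Hermitian forms $R_B$, by downward recursion on $\Lat$, through the equations
\begin{equation}\label{eq:mob}
\sum_{B\geq C}n_B=a\,m^{m-h(C)},\qquad
\sum_{B\geq C}R_B=\epsilon^{h(C)}Q_C\qquad(C\in\Lat).
\end{equation}
We claim that
\[
a\leq n_C\leq a\,m^{m-h(C)},\qquad
\tfrac12\epsilon^{h(C)}Q_C\leq R_C\leq\epsilon^{h(C)}Q_C.
\]
Assume this for all $B>C$.
There are at most $m-1$ such $B$, and each has $h(B)\geq h(C)+1$.
Hence
\[
0\leq\sum_{B>C}n_B\leq(m-1)\,a\,m^{m-h(C)-1},\qquad
0\leq\sum_{B>C}R_B\leq m\gamma\epsilon^{h(C)+1}Q_C=\tfrac12\epsilon^{h(C)}Q_C,
\]
which gives the claim for $C$.
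In particular $R_C$ is positive semidefinite with kernel $N_C$.

\pcase{The space}
For $B\neq\top$ take a Hilbert space $\Hil_B$ of dimension $n_B$, and a linear map $\iota_B:X\to\Hil_B$ with Gram form $R_B$.
Form the orthogonal sums
\[
\Hil=\bigoplus_{B\neq\top}\Hil_B,\qquad
A_C=\bigoplus_{B\not\geq C}\Hil_B,\qquad
\iota x=(\iota_Bx)_B.
\]
The map $C\mapsto A_C$ preserves $\bot$, $\top$ and joins, and the projections commute.
Since $R_\top=0$, equation~\eqref{eq:mob} gives
\begin{equation}\label{eq:dist}
\dim A_C^\perp=a\,m^{m-h(C)}-n_\top,\qquad
\|P_{A_C^\perp}\iota x\|^2=\epsilon^{h(C)}Q_C(x).
\end{equation}
This proves the dimension bound and the first two assertions of~(2).

\pcase{Vectors for the traces}
Consider a position $\pi$ with entry $(B,f)$.
As $f$ vanishes on $\ker\iota_B=N_B$, there is $y'_\pi\in\iota_B(X)$ with $\ip{y'_\pi}{\iota x}=f(x)$ for all $x$.
For large $\lambda>0$ the matrix $(\lambda\delta_{\pi\pi'}-\ip{y'_\pi}{y'_{\pi'}})$ is positive semidefinite.
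It is block diagonal according to $B$.
The complement of $\iota_B(X)$ in $\Hil_B$ has dimension at least $\kappa$, so this matrix is the Gram matrix of vectors $y''_\pi$ in the respective complements.
The vectors $y_\pi=y'_\pi+y''_\pi$ satisfy
\begin{equation}\label{eq:y}
y_\pi\in\Hil_B,\qquad
\ip{y_\pi}{\iota x}=f(x),\qquad
\ip{y_\pi}{y_{\pi'}}=\lambda\delta_{\pi\pi'}.
\end{equation}

\pcase{The gates}
Fix $u\in U$.
For $C\in\Lat_0$ put
\[
\Kil_C=\bigoplus_{B/1=C}\Hil_B,\qquad\Kil'_C=\bigoplus_{B/u=C}\Hil_B,
\]
where $B\neq\top$.
Summing over all $C'\geq C$ in $\Lat_0$, the spaces $\Kil_{C'}$ add up to $A_C^\perp$, and the spaces $\Kil'_{C'}$ add up to $A_{uC}^\perp$.
By~\eqref{eq:dist}, (S1), (S3) and downward induction on $\Lat_0$,
\begin{equation}\label{eq:match}
\dim\Kil_C=\dim\Kil'_C,\qquad
\|P_{\Kil_C}\iota x\|=\|P_{\Kil'_C}\iota ux\|\quad(x\in X_0).
\end{equation}
If a trace has a step with $u_j=u$ and $B_{j-1}=C$, then its vectors satisfy $y_{j-1}\in\Kil_C$ and $y_j\in\Kil'_C$.
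Consider the assignment
\[
P_{\Kil_C}\iota x\mapsto P_{\Kil'_C}\iota ux\quad(x\in X_0),\qquad
y_{j-1}\mapsto y_j\quad\text{(all such steps)}.
\]
Distinct steps have distinct sources and distinct targets.
So the assignment preserves inner products, by~\eqref{eq:y}, by~\eqref{eq:match} with polarization, and by $f_{j-1}(x)=f_j(ux)$.
It therefore extends to a unitary map $\Kil_C\to\Kil'_C$.
Let $u$ be the direct sum of these maps.
Then $uA_C^\perp=A_{uC}^\perp$ and $u\iota x=\iota ux$, which completes (1) and~(2).

\pcase{Assertion (3)}
We have $\widehat wy_0=y_n\in\Hil_D$, and $\Hil_D\perp A_D$.
Since $\ip{y_n}{\widehat w\iota x}=f(x)$, the first part follows.
If $C\not\leq B$ then $y_0\in A_C$, and $y_n\neq0$ gives the second part.
\end{proof}

Loops require a bound on the length of traces.
Fix $D\in\Lat$ and an automaton without empty moves, with state set $S$.
Let $L_s$ be the language accepted from $s$.
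Let $V_n(s,B)$ be the set of nonempty finite sums of functionals $f$ such that some trace to $D$, along a word of $L_s$ of length at most $n$, starts at $(B,f)$.
This set is empty or a subspace of $X^*$.
Put $V(s,B)=\bigcup_nV_n(s,B)$.

\begin{lemma}\label{lem:short}
$V=V_n$ for $n=|S|\,|\Lat|\,(\dim X+1)$.
\end{lemma}
\begin{proof}
Let $B=B'/u$, and let $f'$ vanish on $N_{B'}$.
A trace starting at $(B',f')$ can be extended backwards by $u$ using exactly the functionals in
\[
\mathrm{pre}(f')=\{f\in X^*\mid f(N_B)=0\text{ and }f|_{X_0}=f'\circ u\}.
\]
This set is nonempty, because $u(X_0\cap N_B)\subseteq N_{uB}\subseteq N_{B'}$.
As it is defined by linear conditions, $\mathrm{pre}(f'+f'')=\mathrm{pre}(f')+\mathrm{pre}(f'')$.
Thus $V_{n+1}(s,B)$ is the additive closure of $V_0(s,B)$ and the sets $\mathrm{pre}(V_n(s',B'))$ with $s\xrightarrow{u}s'$ and $B'/u=B$.
The increasing sequence $(V_n)$ is therefore constant from its first repetition on.
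Each of its $|S||\Lat|$ components grows at most $\dim X+1$ times.
\end{proof}

\subsection{Decidability}

Let $\Tri$ be a finite set of triples.
Fix a finite set of terms that contains those of $\Tri$ and is closed under subterms.
For each $\rho\incl[L]\sigma$ in $\Tri$, fix an automaton for $L$ with linearly many states, one initial state and no empty moves.
Let $\Gen$ consist of $\bot$, $\top$, the plain spans in $\Tri$ with all their subspans, and all the spans $[L_s]\sigma$.

\begin{definition}
A \emph{labelling} in a local system assigns to each span in $\Gen$, each vector term and each scalar term $\xi$ an element $\lab\xi$ of $\Lat_0$, $X_0$ and $\CC$, respectively, such that:
\begin{enumerate}
\item it commutes with $\bot$, $\top$, $\oplus$, numerals, and the vector and scalar operations, with $Q_\bot$ as inner product;
\item $\lab{u\xi}=u\lab\xi$ and $u\lab{u^\dagger\xi}=\lab\xi$, whenever these expressions are labelled;
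\item $u\lab{[L_s]\sigma}\leq\lab{[L_{s'}]\sigma}$ for $s\xrightarrow{u}s'$, and $\lab{[L_s]\sigma}\leq\lab\sigma$ for final $s$.
\end{enumerate}
A triple $\rho\incl[L]\sigma$ with plain $\rho$ is \emph{confirmed} if $\lab\rho\leq\lab{[L]\sigma}$.
It is \emph{refuted} if some trace along a word of $L$ to $\lab\sigma$ starts at $(B,f)$ with $\lab\rho\not\leq B$.
For $\rho=\CC k$ the two conditions are replaced by $\lab k\in N_{\lab{[L]\sigma}}$ and by $f(\lab k)\neq0$.
\end{definition}

\begin{lemma}\label{lem:label}
For every labelled local system there is a finite-dimensional model, with commuting propositions, in which the confirmed triples hold and the refuted triples fail.
In it, scalar terms evaluate to their labels, and $k=k'$ holds iff $\lab k-\lab{k'}\in N_\bot$.
\end{lemma}
\begin{proof}
Choose a trace for each refuted triple.
These traces are proper, and by Lemma~\ref{lem:short} we may take them within the length bound given there.
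Apply Theorem~\ref{th:real}.
Interpret $r$ by $A_{\lab r}$, a vector constant $c$ by $\iota\lab c$, and a scalar constant by its label.
Unlabelled propositions and constants are set to zero.

By induction, a plain span $\rho\in\Gen$ denotes $A_{\lab\rho}$, a vector term $k$ denotes $\iota\lab k$, and a scalar term denotes its label.
Condition~(3) gives $\widehat wA_{\lab{[L_s]\sigma}}\subseteq A_{\lab\sigma}$ for $w\in L_s$, by induction on $w$.
So the confirmed triples hold.
The refuted ones fail by Theorem~\ref{th:real}(3).
\end{proof}

\begin{theorem}[Decidability]\label{th:dec}
If a constraint of length $\ell$ has a finite-dimensional model, then it has one of dimension $2^{2^{O(\ell^2)}}$ in which the propositional symbols denote subspaces with commuting projections.
Finite-dimensional satisfiability of constraints is decidable in exponential space.
In particular, so is $\Gamma\fmodels t$ for finite sets $\Gamma$ of Hoare clauses and triples $t$.
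\end{theorem}

\begin{proof}
We keep only the symbols that occur in the constraint.
Take its triples and terms, and a finite-dimensional model of it.
Let $\Lat_0$ consist of the joins of values of spans in $\Gen$, and let $\Lat$ be generated by $\Lat_0$ and all $u\Lat_0$.
Let $X_0$ be spanned by the values of the vector terms, and put
\[
X=X_0+\sum_uuX_0,\qquad h(B)=\dim B,\qquad Q_B(x)=\|P_{B^\perp}x\|^2.
\]
This is a local system with $|\Lat|\leq2^{O(\ell^2)}$ and $\dim X=O(\ell^2)$.
Label each expression by its value.
Then the true triples are confirmed.

Suppose that $\rho\incl[L]\sigma$ is false.
Choose $w=u_1\dots u_n\in L$, a vector $z\in\rho$ and a vector $y_n\perp\sigma$ with $\ip{y_n}{\widehat wz}\neq0$.
Put $B_n=\lab\sigma$, $B_{j-1}=B_j/u_j$ and $y_{j-1}=u_j^\dagger y_j$.
Since $u_jB_{j-1}\subseteq B_j$, we have $y_j\perp B_j$ for all $j$.
So the restrictions of $\ip{y_j}{\cdot}$ to $X$ form a trace.
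It refutes the triple, because $\ip{y_0}{z}\neq0$.

Lemma~\ref{lem:label} now gives a model with the same truth values for all atoms of the constraint.
The traces used have $2^{O(\ell^2)}$ positions, so Theorem~\ref{th:real} gives the dimension bound.

We have also shown that a constraint has a finite-dimensional model iff some labelled local system confirms or refutes each of its triples, with traces of length $2^{O(\ell^2)}$, so as to make it true.
To decide this, run through all choices of the discrete data: the semilattices and their maps, the integer function $h$, the labels of spans, the dimensions of $X_0$ and $X$, the refuted triples and their words.
Each choice has exponential size.
The existence of the remaining data is an existential sentence over the reals of exponential length.
Indeed, write $Q_B=Z_B^*Z_B$.
Then $N_B\subseteq N_{B'}$ means that $Z_{B'}$ is a left multiple of $Z_B$, and $f(N_B)=0$ means that $f$ is.
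The existential theory of the reals is decidable in polynomial space~\cite{Can88}.
\end{proof}

Finite dimension was used only to define $h$.
So a constraint also has a finite-dimensional model if it holds in a model whose gates and projections lie in a von Neumann algebra with a faithful tracial state: let $h$ be that state.
Moreover, a nonzero finite-dimensional model can be padded to a register of qubits.
Add a summand on which the gates are the identity, and include it in $r$ exactly when $r\neq\{0\}$.
This changes no truth value.

\subsection{Birkhoff completeness}

\begin{theorem}[Completeness]\label{th:complete}
Let $\Gamma$ be a finite set of Hoare clauses and let $t$ be a triple, all with linear terms.
Then $\Gamma\fmodels t$ iff $\Gamma\vdash t$.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:sound}.
For the converse, let $\Tri$ consist of $t$ and the triples occurring in $\Gamma$.
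We build a labelled local system that confirms the derivable members of $\Tri$ and refutes the others.
The model of Lemma~\ref{lem:label} then satisfies $\Gamma$, by the rule Clause, and it satisfies $t$ only if $\Gamma\vdash t$.

Order the spans by derivability, and identify equivalent ones.
Then $\oplus$ is the join, and $F$ acts by order automorphisms.
Let $\Lat_0$ be generated by $\Gen$, and $\Lat$ by $\Lat_0$ and all $u\Lat_0$.
Let $X_0\subseteq M$ be spanned by the vector subterms in $\Tri$, and let $X=X_0+\sum_uuX_0$.
Put
\[
M_B=\{k\in M\mid\CC k\leq B\},\qquad N_B=X\cap M_B.
\]
These are subspaces, they satisfy (S2), and $gM_B=M_{gB}$.
Label each expression by itself.
Condition~(3) for labellings holds by Unfolding.
It remains to find $h$, the forms $Q_B$, and the traces.

\pcase{The function $h$}
Let $h(C)$ be the number of $B\in\Lat$ such that $gB\leq C$ for some $g\in F$.
This function is monotone, and $h(uC)=h(C)$.
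Let $C<C'$.
If $gC'\leq C$, then Recurrence gives $C'\leq gC'\leq C$, a contradiction.
So $C'$ is counted in $h(C')$ but not in $h(C)$, and (S1) holds.

\pcase{The forms}
Consider the real vector space of families $Q=(Q_B)_{B\in\Lat}$, where $Q_B$ is a Hermitian form on $X/N_B$.
Condition (S3) defines a subspace.
We must show that it meets the open convex cone of positive definite families.

Suppose not.
Then some nonzero linear functional vanishes on the subspace and is nonnegative on the cone.
By self-duality of the semidefinite cone, it is a sum of evaluations.
It is also a real linear combination of the conditions (S3).
Absorb the absolute values of the coefficients into the vectors, and their signs into the choice between $u$ and $u^\dagger$.
We obtain an identity, valid for all families $Q$,
\begin{equation}\label{eq:dual}
\sum_iQ_{C_i}(a_i)=\sum_j\big(Q_{v_jB_j}(v_jb_j)-Q_{B_j}(b_j)\big),
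\end{equation}
in which each $v_j$ is a gate or its inverse, and $a_1\notin N_{C_1}$.

Put $C=C_1$.
For each $B\in\Lat$ in the $F$-orbit of $C$, choose $e_B\in F$ with $e_BB=C$, taking $e_C=1$.
Note that $B_j$ lies in this orbit iff $v_jB_j$ does.
Number the indices for which it does as $1,\dots,n$, and put
\[
k_0=a_1,\qquad k_j=e_{B_j}b_j,\qquad g_j=e_{v_jB_j}\,v_j\,e_{B_j}^{-1}.
\]
Then $g_jC=C$.
Let $\phi$ be a linear functional on $M/M_C$.
Apply~\eqref{eq:dual} to the family with $Q_B(x)=|\phi(e_Bx)|^2$ on the orbit and $Q_B=0$ elsewhere.
This gives
\[
\sum_{i=0}^n|\phi(k_i)|^2\leq\sum_{j=1}^n|\phi(g_jk_j)|^2.
\]
Hence, as $\phi$ varies, $(\phi(g_jk_j))_j\mapsto(\phi(k_i))_i$ is a well-defined contraction on a subspace of $\CC^n$.
Extend it by zero on the orthogonal complement, and let $K$ be its matrix.
Since functionals separate points, $k_i-\sum_jK_{ij}g_jk_j\in M_C$ for all $i$.
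Conservation yields $a_1\in M_C$, a contradiction.

We now have a labelled local system whose kernels are the spaces $N_B$.
It confirms the derivable triples of $\Tri$.

\pcase{The traces}
Suppose that $\rho\incl[L]\sigma$ in $\Tri$ is not refuted.
We derive it by Induction.
Let $D=\lab\sigma$, and form an automaton whose states are the pairs $(s,B)$ with $V(s,B)\neq\emptyset$.
A pair is initial if $s$ is initial.
It is final if $s$ is final and $B=D$.
There is a transition $(s,B)\xrightarrow{u}(s',B')$ if $s\xrightarrow{u}s'$ and $B=B'/u$.
This automaton accepts $L$, because every word carries a trace with zero functionals.

Let $Y(s,B)\subseteq X$ be the annihilator of $V(s,B)$.
Let $\tau_{s,B}$ be the join of $B$ and the spans $\CC x$, for $x$ in a basis of $Y(s,B)$.
We check the premises of the rule.
\begin{itemize}
\item Let $(s,B)$ be initial.
As the triple is not refuted, $\rho\leq B$ if $\rho$ is plain, and $k\in Y(s,B)$ if $\rho=\CC k$.
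Hence $\rho\leq\tau_{s,B}$.
\item Let $(s,D)$ be final.
Then $V(s,D)$ contains every functional vanishing on $N_D$.
Hence $Y(s,D)\subseteq N_D$ and $\tau_{s,D}\leq\sigma$.
\item Let $(s,B)\xrightarrow{u}(s',B')$, and put $Z=\{x\in X_0\mid ux\in Y(s',B')\}$.
The set $\mathrm{pre}(V(s',B'))$ is the annihilator of $N_B+Z$, and it is contained in $V(s,B)$.
Hence $Y(s,B)\subseteq N_B+Z$.
Together with $uB\leq B'$, this gives $u\tau_{s,B}\leq\tau_{s',B'}$.\qedhere
\end{itemize}
\end{proof}

\section{Undecidability}

Facts state equations at finitely many vectors.
Our negative results rest on a way of propagating such equations to a whole invariant subspace.

\subsection{Specifying group representations}

Let $G$ be a finitely presented group.
Present it as a monoid, with a finite set $V$ of generators, an involution $v\mapsto\bar v$ on $V$, and a finite set $R$ of words equal to $1$ that contains all $\bar vv$.
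We regard $V$ as a set of gate symbols, and read words as operator products.

Put $\lambda=1/(|V|+1)$.
Take constants $c$ and $d$.
For each term $b\in\{d\}\cup\{\lambda vc\mid v\in V\}$, take two more constants $e_b$ and $e'_b$.
The \emph{equations of $G$} are $wc=c$ for $w\in R$.
The \emph{pairs of $G$} are, for each $b$,
\[
(c-e_b,\;c+e_b),\qquad(e_b-e'_b,\;e'_b),\qquad(b-e'_b,\;b+e'_b).
\]
Suppose that $V$ acts by contractions on a Hilbert space in which these constants are interpreted.
A pair $(x,y)$ is \emph{orthogonal} if $x\perp gy$ for all $g\in V^*$.
It \emph{splits} if every $g\in V^*$ that fixes $x+y$ or $x-y$ fixes both $x$ and $y$.

\begin{lemma}\label{lem:group}\
\begin{enumerate}
\item Orthogonal pairs split.
\item If the equations of $G$ hold and its pairs split, then the action of $V$ on the closed span of $V^*d$ is a unitary representation of $G$.
\item Every unitary representation of $G$ with a vector $d$ is contained in one where the remaining constants can be interpreted so that the equations hold and the pairs are orthogonal.
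If the first is finite-dimensional, the second can be chosen so too.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Taking the inner product of $g(x\pm y)=x\pm y$ with $x$ gives $\ip{x}{gx}=\|x\|^2$.
By Lemma~\ref{lem:hil}(1), $g$ fixes $x$, and hence $y$.

(2) Suppose that $g$ fixes $c$.
The three pairs show in turn that it fixes $e_b$, $e'_b$ and $b$.
So $g$ fixes $d$ and every $vc$, and therefore $\bar vgv$ fixes $c$.
For $p=v_1\dots v_n$ write $\bar p=\bar v_n\dots\bar v_1$.
By induction, $\bar pwp$ fixes $c$, and hence $d$, for every $w\in R\cup\{1\}$.
Since $\bar p(wpd)=d$ and $\|wpd\|\leq\|d\|$, Lemma~\ref{lem:hil}(1) gives $wpd=(\bar p)^*d$.
The right side does not depend on $w$, so $wpd=pd$.
Thus the relations hold on the closed span of $V^*d$.
There each generator is a contraction with a contractive inverse, so it is unitary.

(3) Let $\Kil$ be the given space, and let $G$ act coordinatewise on $\Kil'=\ell^2(V^*,\Kil)$.
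Put $c=(\lambda^{|p|}pd)_{p\in V^*}\in\Kil'$.
Form the sum of $\Kil$, $\Kil'$, and one more copy of $\Kil'$ for each $b$.
Let $e_b$ be the copy of $c$ in the summand for $b$.
Let $e'_b$ be the part of $e_b$ indexed by the empty word if $b=d$, and by the words beginning with $v$ if $b=\lambda vc$.

For all $g$ we have $\ip{e_b}{ge_b}=\ip{c}{gc}$ and $\ip{e'_b}{ge'_b}=\ip{b}{gb}$.
The vectors $c$ and $b$ are orthogonal to the invariant summand that contains $e_b$ and $e'_b$.
So the first and third pairs are orthogonal.
The second pair is orthogonal because its members have disjoint supports.
The whole representation is a multiple of $\Kil$.
If $\Kil$ is finite-dimensional, the constants generate a finite-dimensional subrepresentation, and we restrict to it.
\end{proof}

\subsection{Arbitrary dimension}

We use two known theorems.
First, every finitely generated, recursively presented group embeds in a finitely presented group~\cite{Hig61}.
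Second, let $S$ be a one-dimensional subshift defined by a recursively enumerable set of forbidden words.
Then some two-dimensional subshift of finite type is mapped, letter by letter, onto the set of configurations whose rows are all equal and belong to $S$~\cite{AS13,DRS12}.

\begin{theorem}\label{th:pi2}
There is a finite set $\Gamma$ of basic sentences $\at{k}[\bact]r$, with one closed proposition $r$, unitary actions and rational linear terms without $\dagger$, such that the set of rational linear terms $k$ with $\Gamma\models\at{k}r$ is $\Pi^0_2$-complete.
In particular, over all Hilbert spaces no recursively enumerable calculus is sound and complete for basic sentences with uninterpreted gates and constants.
\end{theorem}

\begin{proof}
Let $(W_i)$ be the standard list of recursively enumerable sets.
We reduce from the $\Pi^0_2$-complete set $\{i\mid W_i=\NN\}$.

\pcase{A subshift}
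Put $z_i=2\,1^i\,2$.
Define $S\subseteq\{0,1,2\}^\ZZ$ by forbidding each word $z_i\,p\,z_i$ for which $\{0,\dots,|p|\}\subseteq W_i$.
Let $Y$ be the corresponding subshift of finite type.
We code its letters by elements of $\{\pm1\}^m$ and forbid the unused codes.
Let $E_i$ be the set of configurations whose image reads $z_i$ horizontally from the origin.

We claim that $W_i=\NN$ iff $\mu(E_i)=0$ for every finite shift-invariant measure $\mu$ on $Y$.
If $W_i=\NN$, the horizontal translates of $E_i$ by multiples of $|z_i|$ are disjoint in $Y$, so $\mu(E_i)=0$.
If $n\notin W_i$, the periodic sequence with period $z_i0^{n+1}$ belongs to $S$.
Lift it to $Y$, and take a limit point of its empirical measures over growing squares.
This measure is invariant and gives $E_i$ positive mass.

\pcase{A group}
Let $\Lambda=(\ZZ/2)^m\wr\ZZ^2$.
It is generated by $\ZZ^2$ and commuting involutions $s_{j,n}$, for $1\leq j\leq m$ and $n\in\ZZ^2$, which $\ZZ^2$ permutes by translation.
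Embed $\Lambda$ in a finitely presented group $G$.
For a finite pattern $\omega$, put $\Pi_\omega=\prod_{j,n}\frac12(1+\omega_j(n)s_{j,n})$, written as a rational combination of words in $V$.
To the equations of $G$ add:
\begin{itemize}
\item $\theta d=d$ for the two generators $\theta$ of $\ZZ^2$;
\item $\Pi_\omega d=0$ for the finitely many forbidden patterns $\omega$ of $Y$.
\end{itemize}
Let $k_i$ be the sum of the terms $\Pi_\omega d$ over the horizontal patterns $\omega$ that define $E_i$.
It is computable from $i$.

Take a unitary representation of $G$ in which the added equations hold.
The joint spectral measure $\mu$ of the $s_{j,n}$ at $d$ is finite, invariant and carried by $Y$, and $\|k_i\|^2=\mu(E_i)$.
Conversely, every such $\mu$ arises in this way.
Let $\Lambda$ act on $L^2(\mu)$ by shifts and by multiplication with the coordinate functions, put $d=1$, and induce to $G$.
Therefore $W_i=\NN$ iff $k_i=0$ in all these representations.

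\pcase{The sentences}
The gates are those of $V$ and a new gate $f$ for each pair of $G$.
Let $\vact$ be the star of the union of $V$, and $\sact$ the star of the union of all gates.
The set $\Gamma$ contains $\at{k-k'}[\sact]r$ for each of our equations $k=k'$.
For each pair $(x,y)$, with its gate $f$, it contains
\[
\at{y}[\vact\,;f\,;\sact]r\qquad\text{and}\qquad\at{f(x)-x}[\sact]r.
\]

Assume $W_i=\NN$, and take a model of $\Gamma$.
The closed subspace $Z=[\sact]r$ is contained in $r$ and is mapped into itself by every gate.
So the gates induce contractions on $\Hil/Z$.
In this quotient the equations hold.
Moreover, each pair satisfies $fx=x$ and $fgy=0$ for all $g\in V^*$.
By Lemma~\ref{lem:hil}(1) we have $f^*x=x$, so $\ip{x}{gy}=\ip{x}{fgy}=0$.
Thus the pairs are orthogonal.
By Lemma~\ref{lem:group}, $d$ generates a unitary representation of $G$ in $\Hil/Z$.
Hence $k_i\in Z\subseteq r$.

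Assume $W_i\neq\NN$.
By Lemma~\ref{lem:group}(3) there is a unitary representation $\Kil$ of $G$ in which all the equations hold, the pairs are orthogonal, and $k_i\neq0$.
For each pair $(x,y)$ let $f$ be the projection onto $\CC x$.
Dilate all these operators to $\ell^2(\ZZ,\Kil)$ by Lemma~\ref{lem:hil}(3).
Place the constants in coordinate $0$, and let $r$ consist of the sequences supported on positive coordinates.
Every gate maps $r$ into itself.
Every linear term without $\dagger$ is supported on nonnegative coordinates, and its coordinate $0$ is its value in $\Kil$.
So this model satisfies $\Gamma$, and $k_i\notin r$.

\pcase{Membership in $\Pi^0_2$}
Let $n$ be the number of constants.
Regard linear terms as elements of $C^*(F)^n$, where $C^*(F)$ is the full group $C^*$-algebra.
Let $J$ be the span of all $\widehat wk'$ with $\at{k'}[\bact]r\in\Gamma$ and $w\in\bact$.
If $k$ lies in the norm closure of $J$, then $\Gamma\models\at{k}r$, since $r$ is closed.

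Otherwise some bounded functional vanishes on $J$ but not at $k$.
Each of its $n$ components is a matrix coefficient of a unitary representation of $F$.
In the direct sum of these representations the functional has the form $k'\mapsto\ip{y}{k'}$, and $r=y^\perp$ gives a countermodel.

The norm of $C^*(F)$ is computable on elements with Gaussian rational coefficients~\cite{FNT14}.
So membership in the closure of $J$ is a $\Pi^0_2$ condition.
\end{proof}

By Theorem~\ref{th:dec}, the finite-dimensional consequences of the same set $\Gamma$ are decidable.

\subsection{Larger fragments in finite dimension}

We turn to the constructs of~\cite{G24} that Hoare clauses omit.
Quantum negation ${\sim}r$ denotes $r^\perp$, and store ${\downarrow}z$ binds $z$ to the current state.
A measurement symbol $q$ denotes $x\mapsto Px/\|Px\|$ for an orthogonal projection $P$.
We put $q(x)=0$ when $Px=0$.

\begin{theorem}\label{th:limits}
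Extend Hoare clauses by any one of the following:
\begin{enumerate}[label=(\alph*)]
\item sentences $\at{k}{\sim}r$;
\item clauses $r_1\wedge r_2\leadsto r_3$;
\item measurement symbols in the actions and terms of facts;
\item sentences ${\downarrow}z\cdot\at{k(z)}r$.
\end{enumerate}
Then there is a finite set $\Gamma$ whose finite-dimensional consequences of the form $k=k'$, with rational linear terms, are not recursively enumerable.
\end{theorem}

\begin{proof}
There is a finitely presented group $G$ for which it is undecidable whether a word is trivial in every finite quotient~\cite{Slo81}; see also~\cite{BW15}.
The complement of this set of words is recursively enumerable, so the set itself is not.
Finitely generated linear groups are residually finite~\cite{Mal40}.
Hence it is also the set of words that are trivial in every finite-dimensional unitary representation of $G$.

In cases (a)--(c), let $\Gamma$ contain the equations of $G$ and, for each pair $(x,y)$, the following sentences with new symbols.
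\pcase{a} $\at{y}[\vact]r$ and $\at{x}{\sim}r$. These make the pair orthogonal.
\pcase{b} $\at{y}[\vact]r_1$, $\at{x}[\vact]r_2$, $r_1\wedge r_2\leadsto r_3$ and $r_3\incl\bot$.
If $g$ fixes $x\pm y$, then $gx-x=\mp(gy-y)$ lies in $r_1\cap r_2=\{0\}$. So the pair splits.
\pcase{c} $\at{y}[\vact\,;q]\bot$ and $x=\alpha\,q(x)$, where $\alpha$ is a scalar constant.
Then $x$ lies in the range of $P$ and $V^*y$ lies in its kernel. So the pair is orthogonal.

\smallskip
Conversely, an orthogonal pair in a unitary representation of $G$ satisfies these sentences.
Let $r$ and $r_1$ be the span of $V^*y$, let $r_2$ be the span of $V^*x$, and let $r_3=\{0\}$.
Let $P$ project onto $\CC x$, and put $\alpha=\|x\|$.
By Lemma~\ref{lem:group}, $\Gamma\fmodels gd=d$ iff $g$ is trivial in every finite-dimensional unitary representation of $G$.

In case (d) the same equivalence holds for the sentences $r\incl\bot$ and ${\downarrow}z\cdot\at{wz-z}r$, $w\in R$, which state the relations of $G$ directly.
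\end{proof}

\section{Conclusions}

For measurement-free Hoare clauses, a property can be verified algorithmically for all gates and all finite dimensions at once.
With linear terms, every valid entailment has a finite derivation, and every invalid one has a countermodel of computably bounded dimension with compatible propositions.
The restriction to finite dimension is essential: without it, even basic sentences have no effective complete calculus.
This answers the question of effective Birkhoff completeness for this fragment with uninterpreted gates, positively for registers of qubits and negatively for arbitrary Hilbert spaces.

The undecidability theorem of Fritz~\cite{Fri21} uses orthogonality and joins as primitives.
Theorem~\ref{th:pi2} uses neither, since orthogonality is recovered from one invariant subspace.
On the positive side, the classical cycle-reversal results~\cite{CKV90,PR91,RZ93} concern finite sets.
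Theorem~\ref{th:complete} shows that Conservation is the only further principle, beyond linearity, that is needed when states can be superposed.

We leave open the exact complexity of finite-dimensional entailment.
We also do not know whether it remains decidable when measurement symbols occur in actions but not in terms, a case that Theorem~\ref{th:limits}(c) does not cover.

\end{document}
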